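# The control of many tracers by a single Stokeslet: sharp bracket orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point force in a Stokes fluid moves every particle around it at once, so steering the particles separately relies on Lie brackets. Two tracers in the flow of a fixed Stokeslet are known to be controllable, and larger systems have been expected to need brackets of high order. In this work, we determine these orders exactly for $N$ distinct point tracers in an unbounded fluid, driven by one fixed Stokeslet whose three force components are the controls. We identify the Lie algebra of the Stokeslet, which has exactly $p^2-1$ independent brackets of each order $p\ge2$, and deduce controllability for every $N$. For $N\geq2$, the largest order ever needed is $N+2$. It is needed precisely when the tracer positions $x_k$, measured from the Stokeslet, lie on a line through it and satisfy $\sum_k|x_k|x_k=0$. For $N\ne2$, the smallest order that ever suffices is the least $p\ge 1$ with $3+p(p-1)(2p+5)/6\ge3N$, which is about $(9N)^{1/3}$, and it suffices at almost every configuration. We also obtain sharp exponents for the cost of small displacements, and show that the Stokeslet can approximate, on compact sets, any smooth incompressible motion that avoids the singularity and has no net flux from it.

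## 1. Introduction

Hydrodynamic interactions in the Stokes limit decay slowly, so that one actuator can influence many particles. This raises two questions: whether the particles can be positioned independently, and how intricate the forcing must become as their number grows. In geometric control theory, the second question concerns the order of the Lie brackets needed to span the state space. This order fixes the cost of small displacements and is an input to motion planning schemes such as that of Lafferriere & Sussmann (1993).

Walker, Ishimoto, Gaffney & Moreau (2022) studied several two-particle problems from this viewpoint. For two tracers advected by a fixed Stokeslet, they established controllability by computing three determinants. Brackets of order three sufficed, except when the tracers were mirror images in the Stokeslet, where a bracket of order four was used. They left larger systems open, anticipating that high-order brackets would be required. Shum et al. (2025) and Zoppello, Shum & Morandotti (2024) later treated one moving particle and up to two passive ones in the far-field approximation, and the former authors note that their strategies do not readily extend further. To our knowledge, the dependence of the bracket order on the number of particles has not been determined in any of these models.

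Qualitative results for large ensembles exist in other settings. Agrachev & Sarychev (2020, 2022) showed that generic families of vector fields control ensembles of any given size, and gave criteria based on the density of a Lie algebra. Agrachev & Kazandjian (2026) developed the volume-preserving theory, with examples on the torus. In Stokes flow, Glass & Horsin (2016) obtained approximate Lagrangian controllability with an infinite-dimensional boundary control. These works do not decide the case of the Stokeslet, a highly symmetric flow with only three parameters.

Hence, our principal aim is to solve the fixed-Stokeslet problem of Walker et al. for every number $N$ of tracers, with matching upper and lower bounds on the bracket order. After fixing definitions in §2, we compute the Lie algebra in §3, using coordinates in which the Stokeslet is a quadratic polynomial. In §4, we establish controllability and show that the worst-case order is $N+2$ for $N\geq2$, so that the mirror-image pair is the first member of an infinite family. In §5, we find the rank of the brackets of every order at a generic configuration. Finally, in §6, we consider the cost of control, a continuum of tracers and the number of controls.

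## 2. Controllability

We consider $N$ tracers in the flow of a dimensionless Stokeslet at the origin, whose strength $f(t)\in\mathbb R^3$ is a bounded measurable control. Their positions satisfy

$$
\frac{\mathrm dx_k}{\mathrm dt}=g_{f(t)}(x_k),\qquad g_a(x)=\left(\frac{I}{|x|}+\frac{xx^T}{|x|^3}\right)a. \tag{2.1}
$$

The state $X=[x_1;\dots;x_N]$ lies in the set $P_N$ of configurations of distinct non-zero points. This set is connected, being the complement in $\mathbb R^{3N}$ of finitely many subspaces of codimension three.

We write $V(\phi)=V\cdot\nabla\phi$ for the derivative of a function along a field, and $[V,W]=V\cdot\nabla W-W\cdot\nabla V$. Set

$$
L_1=\{g_a:a\in\mathbb R^3\},\qquad L_{p+1}=\operatorname{span}[L_1,L_p],\qquad L_{\le p}=L_1+\dots+L_p .
$$

By the Jacobi identity, $L_p$ is the span of all brackets of order $p$. Brackets for the $N$-tracer system are computed tracer by tracer, so those of order at most $p$ span

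$$
B_p(X)=\{[V(x_1);\dots;V(x_N)]:V\in L_{\le p}\}\subseteq\mathbb R^{3N}.
$$

**Definition.** The system is *controllable* if any state in $P_N$ can be driven to any other in any prescribed time $T>0$. The *bracket order* $\nu(X)$, also called the degree of nonholonomy, is the least $p\ge1$ with $\dim B_p(X)=3N$.

We measure the cost of a transfer by $d(X,X')$, the infimum of $\int|f|\,\mathrm dt$ over controls that drive $X$ to $X'$. Two classical results connect these notions (Coron 2007; Bellaïche 1996).

**Theorem A (Rashevski–Chow).** *If $\nu$ is finite throughout $P_N$, the system is controllable.*

**Theorem B (ball-box).** *If $\nu(X)$ is finite, there are smooth coordinates $z_i$ centred at $X$ and integers $1=p_1\le\dots\le p_{3N}=\nu(X)$ such that, for $X'$ near $X$, the cost $d(X,X')$ lies between two positive multiples of $\sum_i|z_i(X')|^{1/p_i}$.*

## 3. The Lie algebra of the Stokeslet

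### 3.1. Geometry and hydrodynamics

Brackets and ranks do not depend on coordinates. We use the diffeomorphism of $\mathbb R^3\setminus\{0\}$ given by

$$
y=x/|x|^3,\qquad\text{and write}\qquad q=y\cdot y=|x|^{-4}.
$$

With $\Pi=xx^T/|x|^2$, its Jacobian matrix is $(I-3\Pi)/|x|^3$. Since $(I-3\Pi)(I+\Pi)=I-5\Pi$, the Stokeslet becomes

$$
g_a=qa-5(a\cdot y)y=qa-\tfrac52(a\cdot\nabla q)\,y. \tag{3.1}
$$

We work in these coordinates from now on. Writing $\alpha=a\cdot y$ and $\beta=b\cdot y$, differentiation gives

$$
g_a(q)=-8q\alpha,\qquad [g_a,g_b]=3q(\beta a-\alpha b). \tag{3.2}
$$

The physical volume element is $\tfrac12q^{-9/4}\mathrm dy$, so incompressibility reads $\nabla\cdot(q^{-9/4}g_a)=0$. All brackets inherit this property.

### 3.2. Bounding the number of brackets

A field in $L_p$ is a homogeneous polynomial of degree $p+1$. For $p\ge2$ it is divisible by $q$, by (3.2) and the identity $[g_a,qV]=q([g_a,V]-8\alpha V)$. Together with incompressibility, this gives $L_p\subseteq K_p$, where

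$$
K_p=\{qV:\ V\text{ a homogeneous polynomial field of degree }p-1,\ \ 4q\,\nabla\cdot V=5V(q)\}. \tag{3.3}
$$

To find $\dim K_p$, consider the linear map $V\mapsto4q\nabla\cdot V-5V(q)$. If $h$ is a homogeneous harmonic polynomial of degree $\ell\ge1$, then

$$
q^j\nabla h\mapsto2\ell(4j-5)q^jh\quad(j\ge0),\qquad q^{j-1}y\mapsto2(4j-3)q^j\quad(j\ge1).
$$

Neither coefficient vanishes, so the map is onto the homogeneous polynomials of degree $p$. Thus

$$
\dim K_p=3\binom{p+1}2-\binom{p+2}2=p^2-1. \tag{3.4}
$$

### 3.3. Attaining the bound

Both $L_p$ and $K_p$ are invariant under rotations, and we complexify them in this subsection. Recall that a highest-weight vector of weight $\ell$ generates an irreducible representation of dimension $2\ell+1$, which we call of type $\ell$.

Let $n=e_1+\mathrm ie_2$ and $u=n\cdot y$, so that $n\cdot n=0$. For $j,\ell\ge1$, define

$$
T_{j,\ell}=q^ju^{\ell-1}\,n\times y,\qquad S_{j,\ell}=q^ju^{\ell-1}(\sigma qn-\tau uy),
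$$

where $\sigma=4j+2\ell-3$ and $\tau=4j-5$. For $V=T_{j,\ell}/q$, both sides of the constraint in (3.3) vanish. For $V=S_{j,\ell}/q$, their difference is $2[(4j-5)\sigma-(4j+2\ell-3)\tau]q^ju^\ell=0$. Hence $T_{j,\ell}\in K_{2j+\ell-1}$ and $S_{j,\ell}\in K_{2j+\ell}$.

The function $q$ and the field $y$ are invariant, whilst $u$, $n$ and $n\times y$ are highest-weight vectors of weight one. So $T_{j,\ell}$ and $S_{j,\ell}$ are highest-weight vectors of weight $\ell$. The space $K_p$ contains one of them for each $\ell=1,\dots,p-1$, and $\sum_{\ell=1}^{p-1}(2\ell+1)=p^2-1$. Therefore $K_p$ consists of exactly one representation of each of the types $1,\dots,p-1$.

We now prove $L_p=K_p$ by induction. The case $p=2$ follows from (3.2). Assuming $L_p=K_p$, we must find each of the types $1,\dots,p$ in $L_{p+1}$.

*Types $2,\dots,p$.* Put $c=8j+5\ell-5>0$. Since $g_n(u)=-5u^2$, we have $g_n(q^ju^{\ell-1})=-cq^ju^\ell$. We also have

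$$
[g_n,n\times y]=0,\qquad[g_n,qn]=-5uqn,\qquad[g_n,uy]=-uqn .
$$

Using $5\sigma-\tau=2c$, these identities give

$$
[g_n,T_{j,\ell}]=-c\,T_{j,\ell+1},\qquad[g_n,S_{j,\ell}]=-c\,S_{j,\ell+1}.
$$

So each type $\ell$ in $L_p$ produces type $\ell+1$ in $L_{p+1}$.

*Type 1.* The fields of type 1 in $K_p$ are, for vectors $b$,

$$
Z_b=q^j\,b\times y\quad(p=2j),\qquad Z_b=q^j(qb-\kappa\beta y)\quad(p=2j+1),
$$

where $\kappa=(4j-5)/(4j-1)\ge-1/3$. The map

$$
a\wedge b\mapsto[g_a,Z_b]-[g_b,Z_a]\in L_{p+1}
$$

commutes with rotations, and its domain is irreducible of type 1. It therefore suffices to show that the map is not zero.

If $p=2j$, then $Z_b(q)=0$, and the derivative of $q$ along the image field is $16q^{j+1}(a\times b)\cdot y$. If $p=2j+1$, then, modulo multiples of $y$,

$$
g_a\cdot\nabla Z_b\equiv-q^{j+1}[8(j+1)\alpha b+\kappa\beta a],\qquad Z_b\cdot\nabla g_a\equiv q^{j+1}[2(1-\kappa)\beta a-5\alpha b].
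$$

The part of the image field orthogonal to $y$ is thus $-(8j+1+\kappa)q^{j+1}(\alpha b-\beta a)$. In both cases the map is non-zero, which completes the induction.

Since the spaces $L_p$ have distinct degrees, their sum is direct, and we have proved the following.

**Theorem 1.** *For every $p\ge2$, $L_p=K_p$ and $\dim L_p=p^2-1$. Hence, for every $p\geq1$,*

$$
\dim L_{\le p}=D_p:=3+\frac{p(p-1)(2p+5)}6 .
$$

Brackets can now be generated from vector potentials. For a polynomial field $A$, set

$$
\mathcal C[A]=q^{9/4}\,\nabla\times(q^{-1/4}A)=q\left(q\,\nabla\times A-\tfrac14\nabla q\times A\right). \tag{3.5}
$$

For $V=\mathcal C[A]/q$, both sides of the constraint in (3.3) equal $5q\,\nabla q\cdot(\nabla\times A)$. By Theorem 1,

$$
\mathcal C[A]\in L_p\quad\text{whenever $A$ is homogeneous of degree }p-2. \tag{3.6}
$$

## 4. Tracers in arbitrary position

### 4.1. Establishing controllability

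A single tracer has $\nu=1$, as the matrix in (2.1) is invertible. Let $N\ge2$, and let $y_1,\dots,y_N$ be the transformed positions. We treat tangential and radial velocities in turn.

For a polynomial $\phi$ of one variable, (3.5) gives

$$
\mathcal C[\phi(a\cdot y)a]=\tfrac12q\,\phi(a\cdot y)\,a\times y .
$$

This field lies in $L_{\le N+1}$ when $\deg\phi\le N-1$. For $a$ in an open dense set, the numbers $a\cdot y_i$ are distinct. Lagrange interpolation then gives a field that equals $a\times y_k$ at $y_k$ and vanishes at the other tracers. As $a$ varies, these values span the plane orthogonal to $y_k$, so $B_{N+1}(X)$ contains all tangential velocities. Consequently, for $p\ge N+1$, the space $B_p(X)$ has full dimension exactly when the radial data $(y_k\cdot V(y_k))_{k=1}^N$, for $V\in L_{\le p}$, fill $\mathbb R^N$.

To generate radial motion, let $\Phi'=\phi$. Then

$$
y\cdot\mathcal C[\Phi(a\cdot y)b]=q^2\,\phi(a\cdot y)\,(a\times b)\cdot y, \tag{4.1}
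$$

and this field has order at most $\deg\phi+3$.

Suppose that the tracers do not all lie on one line through the origin. Given $k$, choose $j$ with $y_j\times y_k\ne0$. Choose $a$ so that the $a\cdot y_i$ are distinct and $(a\times y_j)\cdot y_k\ne0$, and take

$$
b=y_j,\qquad \phi(s)=\prod_{i\ne j,k}(s-a\cdot y_i).
$$

Then (4.1) is non-zero at $y_k$ and zero at every other tracer. As $\deg\phi=N-2$, we conclude that $\nu(X)\le N+1$.

### 4.2. Collinear tracers

It remains to consider $y_k=t_ke$, with $e$ a unit vector and the $t_k$ distinct and non-zero. For $V\in L_j$, we have $e\cdot V(te)=t^{j+1}\,e\cdot V(e)$. The coefficient $e\cdot V(e)$ can be non-zero for $j=1$, by (3.1), and for each $j\ge3$, by (4.1) with $\phi(s)=s^{j-3}$. For $j=2$ it is always zero, by (3.2). The radial velocities generated by $L_{\le p}$ are therefore exactly

$$
\big(t_k^2\,\psi(t_k)\big)_{k=1}^N,\qquad\deg\psi\le p-1,\quad\psi'(0)=0. \tag{4.2}
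$$

Let $\omega(t)=\prod_k(t-t_k)$. There are three cases.

- If $p\le N$, the polynomials in (4.2) form a space of dimension less than $N$, so the rank is deficient.
- If $p=N+1$, they form a space of dimension $N$. Evaluation at the $t_k$ is bijective unless this space contains $\omega$, that is, unless $\omega'(0)=0$, or equivalently $\sum_k1/t_k=0$.
- If $p=N+2$, any interpolating polynomial of degree less than $N$ can be made to satisfy $\psi'(0)=0$ by adding a multiple of $t\omega(t)$, because $\omega(0)\ne0$. The rank is therefore full.

In the original coordinates, $e/t_k=|x_k|x_k$. With Theorem A, we have obtained the following classification.

**Theorem 2.** *The system (2.1) is controllable on $P_N$ for every $N$. For $N\ge2$ and $X\in P_N$:*

1. *if the tracers do not all lie on a line through the Stokeslet, then $\nu(X)\le N+1$;*
2. *if they do, and $\sum_k|x_k|x_k\ne0$, then $\nu(X)=N+1$;*
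3. *if they do, and $\sum_k|x_k|x_k=0$, then $\nu(X)=N+2$.*

The third case occurs for every $N\ge2$, since there are $N$ distinct non-zero real numbers with zero sum. For $N=2$ it reduces to $x_1=-x_2$, the configuration singled out by Walker et al. (2022).

## 5. Tracers in general position

Theorem 1 gives $\dim B_p(X)\le\min(3N,D_p)$ at every state. We will show that equality holds generically, with one exception. This is a maximal-rank interpolation problem, in the spirit of Alexander & Hirschowitz (1995). We degenerate the fields to monomials and then use a vector-valued form of the diagram-cutting method of Dumnicki (2007); see also Draisma (2008).

For a finite-dimensional space $W$ of vector-valued Laurent polynomials, let $\rho_N(W)$ be the largest rank of evaluation at $N$ points of $(\mathbb C\setminus\{0\})^3$. This rank is attained wherever a suitable minor is non-zero. A non-zero polynomial cannot vanish on a real set of positive measure, so $\dim B_p(X)=\rho_N(L_{\le p})$ on an open subset of $P_N$ of full measure.

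Surjectivity of evaluation persists when points are removed, and injectivity persists when points are added. Thus, to prove maximal rank for a given $p$ and all $N$, it suffices to show that

$$
\rho_{\lfloor D_p/3\rfloor}=3\lfloor D_p/3\rfloor,\qquad\rho_{\lceil D_p/3\rceil}=D_p. \tag{5.1}
$$

### 5.1. Reduction to monomials

For $\varepsilon\ne0$, introduce the complex linear coordinates

$$
w_1=(e_1+\mathrm ie_2)\cdot y,\qquad w_2=(e_1-\mathrm ie_2)\cdot y,\qquad w_3=e_3\cdot y/\varepsilon,
$$

in which $q=w_1w_2+\varepsilon^2w_3^2$. The last expression in (3.1) and the description (3.3) keep their form under linear changes of coordinates. Hence (3.6) still holds when the polynomial expression in (3.5) is computed with the formal gradient, curl and cross product in $w$.

The resulting fields depend polynomially on $\varepsilon$, so a minor that is non-zero at $\varepsilon=0$ is non-zero for small $\varepsilon$. We may therefore bound $\rho_N(L_{\le p})$ from below by setting $q=w_1w_2$.

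Let $m\in\mathbb Z_{\ge0}^3\setminus\{0\}$ and $w^m=w_1^{m_1}w_2^{m_2}w_3^{m_3}$. Take the polynomial potential with components $A_i=\eta_iw^m/w_i$, where $\eta_i=0$ whenever $m_i=0$. At $\varepsilon=0$,

$$
\mathcal C[A]=M\,w^m(\mu\times\eta),\qquad\mu=\left(m_1-\tfrac14,\ m_2-\tfrac14,\ m_3\right),
$$

where $M=(w_1w_2/w_3)\operatorname{diag}(w_1,w_2,w_3)$. Up to constants, the three Stokeslets become

$$
M\,(0,0,1)^T,\qquad M\,w_1^{-1}w_3(3,5,5)^T,\qquad M\,w_2^{-1}w_3(5,3,5)^T.
$$

The invertible factor $M$ does not affect ranks. Dropping it leaves spaces $w^mH_m$ attached to lattice points $m$, which we call *sites*:

| Site | Exponent $m$ | Subspace $H_m\subset\mathbb C^3$ |
|---|---|---|
| floor | $m_1,m_2\ge0$, $m_3=0$ | line spanned by $(0,0,1)$ |
| axial | $m_1=m_2=0$, $m_3\ge1$ | line spanned by $(1,-1,0)$ |
| ordinary | $m_1,m_2\ge0$, $m_1+m_2\ge1$, $m_3\ge1$ | plane $\{\xi:\mu\cdot\xi=0\}$ |
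| extra | $(-1,0,1)$ and $(0,-1,1)$ | lines spanned by $(3,5,5)$ and $(5,3,5)$, respectively |

At an ordinary site the whole plane is obtained, because $\mu$ has no zero component and $\eta$ ranges over at least a coordinate plane.

The *level* of a site is $m_1+m_2+m_3$, and $\Sigma_k$ denotes the set of sites of level at most $k$. For a finite set $\Sigma$ of sites, write $\rho_N(\Sigma)$ for the rank of $\bigoplus_{m\in\Sigma}w^mH_m$, and call $\sum_{m\in\Sigma}\dim H_m$ its *size*. Level $0$ has size 3 and level $k\ge1$ has size $k^2+2k$. So $\Sigma_{p-1}$ has size $D_p$, and we have shown that

$$
\rho_N(L_{\le p})\ge\rho_N(\Sigma_{p-1}). \tag{5.2}
$$

### 5.2. Cutting sets of sites

If a plane strictly separates $\Sigma'$ from $\Sigma''$, then

$$
\rho_{N'+N''}(\Sigma'\cup\Sigma'')\ge\rho_{N'}(\Sigma')+\rho_{N''}(\Sigma''). \tag{5.3}
$$

To see this, choose $\theta\in\mathbb Z^3$ such that every value of $\theta\cdot m$ on $\Sigma''$ exceeds every value on $\Sigma'$. In bases of fields $w^m\xi$, choose evaluation points and a non-zero minor of largest order for each of the two sets. Form the minor with all of these rows and columns, and rescale the second group of points by $w_i\mapsto t^{\theta_i}w_i$. In the Laplace expansion along the second group of rows, the highest power of $t$ comes only from the columns of $\Sigma''$. Its coefficient is, up to sign, the product of the two chosen minors, which proves (5.3).

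The same proof applies to scalar monomials, and to the rank $\bar\rho_N$ obtained by keeping only the first two components of each field. In particular, cutting into single sites shows that $F$ distinct scalar monomials have rank $\min(N,F)$. Floor sites contribute only to the third component. Hence, if $\Sigma$ consists of $F$ floor sites and a set $\Sigma'$ of other sites, block triangularity gives

$$
\rho_N(\Sigma)\ge\min(N,F)+\bar\rho_N(\Sigma'). \tag{5.4}
$$

The plane at an ordinary site projects onto $\mathbb C^2$, because $\mu_3\ne0$. Thus any set $O$ of $J$ ordinary sites has $\bar\rho_J(O)=2J$.

We will also use the set

$$
Q=\{(-1,0,1),(0,0,1)\}\cup\{(0,-1,1),(0,0,2)\}.
$$

Each of the two displayed pairs has $\bar\rho_1=2$, and the plane $m_3-m_2=3/2$ separates them. The plane $m_1+m_2=1/2$ separates $Q$ from all ordinary sites. Therefore

$$
\bar\rho_{J+2}(Q\cup O)=2J+4. \tag{5.5}
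$$

Call a set *poised* if, for some $N$, it has size $3N$ and $\rho_N=3N$. By (5.3), the union of two poised sets separated by a plane is poised. A *row* is the set of sites with a given level $k\geq1$ and a given $m_3$, ordered by $m_1$; it has $k+1-m_3$ sites. We need three kinds of poised set.

**(a) Pairs.** An axial site and an ordinary site with $m_1\ne m_2$ form a poised set, since $\mu\cdot(1,-1,0)=m_1-m_2\ne0$.

**(b) Floors.** By (5.4), any $F$ floor sites together with any $F$ ordinary sites form a poised set. By (5.5), the same holds for $F$ floor sites, $F-2$ ordinary sites and $Q$.

**(c) Strips.** Define $h(t)=t/2$ for even $t\ge0$, and $h(t)=(t+3)/2$ for odd $t$. Then $t$ ordinary sites of one row and $h(t)$ ordinary sites of another row of the same level form a poised set.

To prove (c), first take three non-collinear ordinary sites of level $k$. Evaluate at $(1,1,1)$ and at a point where the three monomials have distinct values $s_1,s_2,s_3$. An element $(\xi_1,\xi_2,\xi_3)$ of the kernel satisfies $\sum\xi_i=\sum s_i\xi_i=0$, so that

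$$
(\xi_1,\xi_2,\xi_3)=\big((s_2-s_3)\xi,\ (s_3-s_1)\xi,\ (s_1-s_2)\xi\big)
$$

for some $\xi$ annihilated by all three vectors $\mu$. These vectors are non-collinear points of the plane $\mu_1+\mu_2+\mu_3=k-\tfrac12$, which misses the origin. They are therefore linearly independent, so $\xi=0$ and the triple is poised.

Now $(t,h(t))$ is a sum of copies of $(2,1)$ and $(1,2)$. As the two rows are parallel, the first two sites of one and the first site of the other can be separated from the remaining sites by a plane. Repeating this cut proves (c).

### 5.3. Establishing maximal rank

Order the sites lexicographically by level, then $m_3$, then $m_1$. In a finite set, an initial segment of any such lexicographic order is separated from its complement by a plane. For $k\ge2$, the last three sites of $\Sigma_k$ are

$$
(0,1,k-1),\qquad(1,0,k-1),\qquad(0,0,k).
$$

We claim that, for each $k\ge4$, there is $i_k\in\{0,1,2\}$ such that removing the set $R_k$ of the last $i_k+1$ sites leaves $\Sigma_k\setminus R_k$ poised.

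*The case $k=4$.* Take $i_4=2$. Then $\Sigma_4\setminus R_4$ consists of 15 floor sites, 14 ordinary sites, $Q$ and $(0,0,3)$. In the lexicographic order by $(m_3,m_2)$, the sites $(0,0,3)$ and $(0,2,2)$ lie strictly above all the others. They form a pair (a), and the rest is of type (b).

*Entering level $k+1$.* Assume the claim for $k\ge4$. Consider the next segment of the order, consisting of $R_k$, the rows $m_3=0$ and $m_3=1$ of level $k+1$, and the first $2-i_k$ sites of its row $m_3=2$. This segment has one axial site, $k+2$ floor sites and $k+3$ ordinary sites. In the order by $(m_3,m_2)$, its two highest sites are $(0,0,k)$ and

$$
(0,k-1,2),\quad(1,0,k-1)\quad\text{or}\quad(0,1,k-1),
$$

for $i_k=0,1,2$ respectively. These two sites form a pair (a) and the rest is of type (b), so the segment is poised.

*Crossing level $k+1$.* Say that we are at stage $(j,t)$ if the unused sites of the level are the last $t$ sites of its row of length $j$, together with all shorter rows. We begin at $(k,\,k-2+i_k)$. When $j\ge3$ and $h(t)\le j-1$, removing the next strip (c) makes the move

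$$
(j,t)\mapsto(j-1,\ j-1-h(t)).
$$

Call a stage *admissible* if

$$
1\le t\le j\ \ (j\ge6),\qquad1\le t\le4\ \ (j=4,5),\qquad0\le t\le2\ \ (j=2,3).
$$

From an admissible stage with $j\ge3$, the move is possible and leads to an admissible stage. Indeed, for $j\ge6$ we have $1\le h(t)\le j-2$, so the new value of $t$ lies between $1$ and $j-2$. The other moves are as follows.

| $j$ | old values of $t$ | new values of $t$ |
|---|---|---|
| 5 | 1, 2, 3, 4 | 2, 3, 1, 2 |
| 4 | 1, 2, 3, 4 | 1, 2, 0, 1 |
| 3 | 0, 1, 2 | 2, 0, 1 |

We therefore reach a stage $(2,t)$, and the claim holds with $i_{k+1}=t$, provided that the starting stage is admissible. The only possible failure is $k=5$ with $i_5=2$. However, the step from $k=4$ runs $(4,4)\mapsto(3,1)\mapsto(2,0)$, so $i_5=0$. The claim follows.

Finally, consider the remainder $R_k$. If $i_k=0$, it has size 1 and $\rho_1=1$. If $i_k=1$, it is a pair (a). If $i_k=2$, it has size 5 and can be cut into an ordinary site and a pair (a), so that $\rho_1=3$ and $\rho_2=5$. In each case, (5.2) and (5.3) give (5.1) for $p=k+1\ge5$. The orders $p\le4$ are treated in Appendix A, completing the proof of the following.

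**Theorem 3.** *For each $N$, there is an open subset of $P_N$ of full measure on which*

$$
\dim B_p(X)=\min(3N,D_p)\qquad\text{for all }p\ge1,
$$

*with the single exception $(N,p)=(2,2)$, where the dimension is 5. Consequently, for $N\ne2$, every $X\in P_N$ satisfies*

$$
\nu(X)\ge\nu_N:=\min\{p\ge1:D_p\ge3N\}=(9N)^{1/3}+O(1),
$$

*with equality on this subset. For $N=2$, the same holds with $\nu_2:=3$.*

The exception is the identically vanishing determinant observed by Walker et al. (2022) for two tracers and second-order brackets. By Theorem 3, no other number of tracers or bracket order has such a defect relative to $\min(3N,D_p)$.

The table below compares our values with the logarithmic estimate obtained by counting brackets in the free Lie algebra on three generators.

| $N$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| free count | 2 | 3 | 4 | 4 | 7 | 9 |
| least and generic order | 3 | 3 | 4 | 5 | 10 | 21 |
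| greatest order | 4 | 5 | 7 | 12 | 102 | 1002 |

## 6. The limits of control

### 6.1. Efficient control

By Theorem B, for each fixed $X\in P_N$,

$$
\sup_{|X'-X|\le\delta}d(X,X')\asymp\delta^{1/\nu(X)}\qquad\text{as }\delta\to0,
$$

with constants that depend on $X$. The infimum of the quadratic cost $\int_0^T|f|^2\,\mathrm dt$ is $d(X,X')^2/T$, by the Cauchy–Schwarz inequality and a reparametrisation of time.

Theorems 2 and 3 thus give exponents that no control scheme can improve. For $N\ge2$ and fixed $T$, the hardest displacements of size at most $\delta$ have quadratic cost of order $\delta^{2/\nu_N}$ at almost every state. The corresponding order is $\delta^{2/(N+2)}$ exactly at the states in case 3 of Theorem 2.

### 6.2. A continuum of tracers

We use one further known result. Consider a smooth driftless system on a compact manifold, and a combination of finitely many of its brackets with bounded measurable time-dependent coefficients. The flow of this combination can be approximated, uniformly in space and on a finite time interval, by flows of the system with bounded controls (Agrachev & Kazandjian 2026, Theorem 1; the method goes back to Sussmann & Liu 1991).

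Let $U(x,t)$ be the curl of a smooth potential on $(\mathbb R^3\setminus\{0\})\times[0,1]$, that is, an incompressible velocity with no net flux from the origin. Let $K\subset\mathbb R^3\setminus\{0\}$ be a compact set whose trajectories under $U$ exist for $0\le t\le1$. Choose a compact neighbourhood $K'\subset\mathbb R^3\setminus\{0\}$ of these trajectories.

The flux two-form of $U$ is exact in any coordinates. In the $y$ coordinates, $U$ therefore has the form (3.5) with a smooth potential $A(y,t)$. Approximating $A$ in $C^1$ by polynomials and using (3.6), we obtain fields $V_t$ in some $L_{\le p}$ that are uniformly as close to $U$ on $K'$ as we wish. By Grönwall's inequality, their trajectories from $K$ are correspondingly close to those of $U$.

Now multiply the $g_a$ by a compactly supported cut-off that equals one near $K'$ and vanishes near the origin, and regard them as fields on a torus. Their brackets are unchanged on $K'$, so the quoted result approximates the trajectories of $V_t$ from $K$ by controlled trajectories. Sufficiently close approximations stay in $K'$, where the cut-off has no effect. Hence:

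**Theorem 4.** *For $U$ and $K$ as above and any $\epsilon>0$, there is one bounded control $f$ under which every tracer starting in $K$ avoids the Stokeslet and remains within $\epsilon$ of its trajectory under $U$ for $0\le t\le1$.*

### 6.3. Fewer controls

All three force components are necessary. If $e\cdot f(t)=0$ for a fixed unit vector $e$, then (2.1) gives

$$
\frac{\mathrm d(e\cdot x)}{\mathrm dt}=(e\cdot x)\frac{x\cdot f}{|x|^3},\qquad\frac{\mathrm d|x|}{\mathrm dt}=2|x|\frac{x\cdot f}{|x|^3}.
$$

So $(e\cdot x)^2/|x|$ is conserved, and not even one tracer is controllable.

## 7. Discussion

In this work, we have determined how far the fixed-Stokeslet result of Walker et al. (2022) extends. Controllability holds for any number of distinct tracers, and approximately for a continuum. The growth in bracket order that they anticipated is unavoidable: it is about $(9N)^{1/3}$ at best and $N+2$ at worst, and both extremes are attained.

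The two rates have different causes. The cube root reflects the fact that the Stokeslet is a polynomial field in suitable coordinates, so its brackets satisfy many more relations than those of a free Lie algebra. The linear rate arises on lines through the Stokeslet, where each order supplies at most one new pattern of radial velocities. Order two supplies none, and this gap produces the condition $\sum_k|x_k|x_k=0$.

Our proofs use the homogeneity and rotational symmetry of the free-space Stokeslet, and treat the tracers as points. They do not cover a translating sphere, finite-size passive particles or boundaries. The cost estimates are local and are not uniform in $N$. Finding the sharp bracket orders for the sphere–tracer models, and describing the states with $\nu_N<\nu(X)\le N+1$, are natural next problems.

## Appendix A. Explicit analysis of low orders

**Order one.** One tracer already gives rank $3=D_1$.

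**Order two.** One tracer gives rank 3. By (3.2), a field in $L_{\le2}$ has the form $V=g_a+q\,b\times y$, with $y\cdot V=-4q\,a\cdot y$. If $V$ vanishes at three linearly independent points, then $a=0$ and hence $b=0$, so $\rho_3=6$.

If $V$ vanishes at two linearly independent points $y_1,y_2$, then $a=\lambda\,y_1\times y_2$ for some $\lambda$. The remaining conditions $a+b\times y_k=0$ have the unique solution $b=\lambda(y_2-y_1)$. The kernel is therefore one-dimensional, and $\rho_2=5$.

**Order three.** Here $D_3=14$. The set $\Sigma_2$ consists of six floor sites, two ordinary sites and $Q$, so (5.4) and (5.5) give $\rho_4=12$.

To show that $\rho_5=14$, we return to the real coordinates $y$. By §3.3, a field in $L_{\le3}$ has the form

$$
V=g_a+q\,y\times b+q\,[\,3qc+(c\cdot y)y+y\times Ey\,],
$$

with vectors $a,b,c$ and a symmetric matrix $E$, defined up to multiples of the identity. Suppose that $V$ vanishes at $e_3$, $2e_3$, $3e_3$, $(1,0,1)$ and $(1,1,2)$.

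The first three conditions force each of the three homogeneous parts of $V$ to vanish at $e_3$. Thus $a=0$ and $b=\gamma e_3$ for some $\gamma$. Now $y\cdot V=4q^2\,c\cdot y$, and the five points span $\mathbb R^3$, so $c=0$. It follows that $Ee_3$ is parallel to $e_3$, and we may normalise $Ee_3=0$.

At the last two points, $\gamma e_3+Ey$ is parallel to $y$. Comparing third components gives

$$
Ee_1=\gamma e_1,\qquad E(e_1+e_2)=\tfrac12\gamma(e_1+e_2).
$$

These eigenvectors of the symmetric matrix $E$ are not orthogonal, so their eigenvalues agree. Hence $\gamma=0$, $E=0$ and $V=0$, as required.

**Order four.** Here $D_4=29$. The set $\Sigma_3$ consists of ten floor sites, seven ordinary sites, $Q$ and $(0,0,3)$. By (5.5), its non-floor sites have $\bar\rho_9=18$. Cutting off $(0,0,3)$ with the plane $m_3=5/2$ gives $\bar\rho_{10}=19$. Then (5.4) yields $\rho_9=27$ and $\rho_{10}=29$, which is (5.1).
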